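# Pointwise Jacobian Conditions for the Global Convergence of Network Equilibrium Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration which alternates between a traffic assignment and a demand model derived from a strictly convex potential, such as a logit or entropy model. Global convergence is deduced from conditions which compare the derivatives of cost and demand at one point at a time. For symmetric monotone costs the iteration has the discrete Markus–Yamabe property in every dimension: if the cost feedback map is continuously differentiable, has a fixed point, and has Jacobians of spectral radius below one, then every orbit converges. If the radius is at most $r$ and costs are bounded, averaging the costs with weight $\lambda$ converges when $\lambda r<1$, and can cycle whenever $\lambda r>1$. For bounded asymmetric costs, successive approximations converge when a pointwise norm is below $1/36$. Under a pointwise monotonicity margin, averaging methods recover the guarantees of the linear theory up to absolute constants and a logarithm. These results rest on a dimension-free three-point inequality for maps which are not gradients.

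## Introduction

A travel forecast is consistent when the costs supplied to the demand model are those which the forecast produces on the network. If $H(p)$ is the demand at costs $p$, and $u(d)$ is the cost vector obtained by assigning the demand $d$, this means

$$d=H(u(d)). \tag{1}$$

The usual way to solve (1) is to run the two models alternately:

$$d^k=H(p^k),\qquad p^{k+1}=(1-\lambda)p^k+\lambda u(d^k),\qquad 0<\lambda\le 1. \tag{2}$$

The case $\lambda=1$ is the method of successive approximations.

Fisk and Nguyen [1] made (1) the basis of a general treatment of network equilibrium. They analysed its solution by the contraction principle, and left the implications of the contraction condition for further research. Their criteria for the logit model multiply a demand slope by cost derivatives, both taken at the same demand. Such a product describes a single state of the network. The contraction principle, however, needs one norm which serves for all states. We ask whether information about single states is enough.

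The classical global criteria work in a fixed norm or compare different states. For example, Dafermos [2] bounds a product of three matrices evaluated at three independent points; see also Pang and Chan [3] and Florian and Spiess [4]. Cantarella [5] proves convergence with weights tending to zero. Constant weights have been studied experimentally and by linearization [6], [7].

For general maps, pointwise information is not enough. LaSalle [8] asked whether a fixed point attracts all orbits when every Jacobian has spectral radius below one. This is the discrete Markus–Yamabe problem, and the answer is negative already in the plane [9].

The closest positive results come from optimization. For symmetric monotone costs, (2) is a mirror descent method, and a bound $r$ on the spectral radius is a relative smoothness condition in the sense of Bauschke, Bolte and Teboulle [10] and Lu, Freund and Nesterov [11]. For the logit model their results allow $\lambda\le 1/(1+r)$, which excludes successive approximations for every $r>0$. For maps which are not gradients, Cohen, Sidford and Tian [12] obtain rates by assuming an inequality on all triples of points.

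We prove the following.

i) For symmetric monotone costs, LaSalle's question has a positive answer, and the exact threshold for (2) is $\lambda r=1$ (Theorems 2 and 3, Corollary 1).

ii) Without symmetry or monotonicity, a pointwise bound on the Jacobian implies an inequality on all triples of points, with an absolute constant (Theorem 1).

iii) Consequently, for bounded asymmetric costs, pointwise norm and monotonicity conditions give global linear convergence (Theorems 4 to 6). The rates depend neither on the dimension nor on how the Jacobians vary.

We then express the conditions in terms of marginal delays, for logit models with separable link costs and for the two mode model of Florian [13].

## The Network Equilibrium Model

The possible demands form a convex set $\mathcal D$, open in its affine hull. We identify this hull with $R^n$, and we identify cost vectors whose difference is orthogonal to it. We assume that for every $p$ the demand is

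$$H(p)=\arg\min_{d\in\mathcal D}\,\{\Phi(d)+p\cdot d\},$$

where $\Phi$ is twice continuously differentiable with positive definite Hessian. The multinomial logit, nested logit and doubly constrained entropy models have this form. Since $\nabla\Phi(H(p))=-p$, the Jacobian of the cost feedback map $p\mapsto u(H(p))$ is $-u'(d)\Phi''(d)^{-1}$, where $d=H(p)$.

It is convenient to treat the more general iteration

$$P(x^{k+1})=(1-\lambda)P(x^k)+\lambda Q(x^k). \tag{3}$$

Iteration (2) is the case $P=\nabla\Phi$, $Q=-u$. Florian's algorithm will be another case. An equilibrium is a zero of $F=P-Q$. Unless stated otherwise, we assume the following.

i) $P$ and $Q$ are locally Lipschitz on the open convex set $\mathcal D\subset R^n$. The map $P$ is the gradient of a strictly convex function $W$, it maps $\mathcal D$ onto $R^n$, and $P'$ is positive definite where it exists. In particular $P$ is a homeomorphism.

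ii) There is a compact convex set $Y$, containing $P(x^0)$, with $Q(P^{-1}(Y))\subset Y$. Such a set exists for every $x^0$ if $Q$ is bounded.

The iterates then stay in $P^{-1}(Y)$. We fix a bounded open convex set $S$ with $P^{-1}(Y)\subset S\subset\mathcal D$.

All our conditions concern the matrix

$$B(x)=P'(x)^{-1/2}\,Q'(x)\,P'(x)^{-1/2},$$

whose three factors are evaluated at the same point. For (2) it has the same eigenvalues as the Jacobian of the cost feedback map.

We say that the *gain* is at most $r$ if $\|B(x)\|_2\le r$ for almost every $x\in S$. Equivalently,

$$|w\cdot Q'(x)z|\le r\,(z\cdot P'(x)z)^{1/2}(w\cdot P'(x)w)^{1/2}\qquad\text{for all } z,w. \tag{4}$$

If $Q'$ is symmetric, $\|B\|_2$ is the spectral radius of $B$.

We say that the model has *margin* $\mu\in(0,1]$ if, for almost every $x\in S$,

$$z\cdot Q'(x)z\le(1-\mu)\,z\cdot P'(x)z\qquad\text{for all } z. \tag{5}$$

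A gain $r<1$ gives the margin $1-r$. In (2), monotone costs give the margin $1$.

Errors are measured by

$$D(x,z)=W(x)-W(z)-P(z)\cdot(x-z),$$
$$E(x,z)=(P(x)-P(z))\cdot(x-z)=D(x,z)+D(z,x).$$

For the logit model $D$ is proportional to relative entropy. No triangle inequality is available for $D$ or $E$. We write $\delta$ for the maximum of $E$ over pairs of points of $P^{-1}(Y)$.

Conditions (4) and (5) are preserved on compact subsets of $S$ when $W$, $P$ and $Q$ are convolved with the same smooth probability density of small support. For (4) this follows from the Cauchy–Schwarz inequality. We may therefore suppose the maps smooth when proving an inequality between their values at finitely many points. For instance, integrating (5) along a segment gives

$$(F(x)-F(z))\cdot(x-z)\ge\mu E(x,z)\qquad (x,z\in S). \tag{6}$$

## Existence, Uniqueness and a Three-Point Inequality

Brouwer's theorem, applied to $Q\circ P^{-1}$ on $Y$, gives an equilibrium $x^*\in P^{-1}(Y)$. If the model has a margin, (6) shows that there is no other equilibrium in $S$.

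The function $y\mapsto D(x^*,P^{-1}(y))$ differs from the convex conjugate of $W$ by an affine function. It is therefore convex and finite on $R^n$, and it vanishes only at $P(x^*)$. Hence its sublevel sets are compact, and $D(x^*,x^k)\to0$ implies $x^k\to x^*$.

**Lemma 1.** Suppose that the margin is $\mu$, that $z\in S$, and that $P(x^+)=(1-\lambda)P(x)+\lambda Q(z)$. Then

$$D(x^*,x^+)\le(1-\lambda)D(x^*,x)+\lambda D(x^*,z)-\lambda\mu E(z,x^*)+E(z,x^+).$$

**Proof.** The difference $D(x^*,a)-D(z,a)=W(x^*)-W(z)-P(a)\cdot(x^*-z)$ is affine in $P(a)$. Since $P(x^+)=(1-\lambda)P(x)+\lambda P(z)-\lambda F(z)$,

$$D(x^*,x^+)-D(z,x^+)=(1-\lambda)[D(x^*,x)-D(z,x)]+\lambda D(x^*,z)-\lambda F(z)\cdot(z-x^*).$$

Now use (6), $D(z,x)\ge0$ and $D(z,x^+)\le E(z,x^+)$. ‖

Integrating (4) along a segment controls the change of $Q$ in the direction of that segment. A convergence proof also needs its change in transverse directions, in which $P'$ may be arbitrarily large along the segment. The next theorem obtains this control by averaging over a triangle. The integration by parts is of the kind used in proofs of Korn's inequality.

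**Theorem 1.** Let $G$ be locally Lipschitz on $S$ and satisfy (4) almost everywhere, with $G$ and $L$ in place of $Q$ and $r$. Then for all $x_1,x_2,x_3\in S$,

$$|(G(x_1)-G(x_2))\cdot(x_3-x_2)|\le 6L\,[E(x_1,x_2)+E(x_2,x_3)+E(x_3,x_1)]. \tag{7}$$

**Proof.** We may suppose the maps smooth. Let $\Sigma$ be the sum in brackets, and put $E_G(x,z)=(G(x)-G(z))\cdot(x-z)$. Integration along a segment gives $|E_G|\le LE$. With indices modulo 3, put

$$e_i=x_{i+1}-x_{i+2},\qquad \Gamma=\sum_i G(x_i)\cdot e_i .$$

Expanding both sides shows that

$$2(G(x_1)-G(x_2))\cdot(x_3-x_2)=E_G(x_1,x_2)+E_G(x_2,x_3)-E_G(x_3,x_1)-\Gamma .$$

It is thus enough to prove $|\Gamma|\le 11L\Sigma$.

Let $t=(t_1,t_2,t_3)$ be uniformly distributed on the unit simplex, and let $\langle\cdot\rangle$ denote the mean. Put

$$m=\sum_i t_ix_i,\qquad \rho=60\,t_1t_2t_3,\qquad \partial_i=\frac{\partial}{\partial t_{i+1}}-\frac{\partial}{\partial t_{i+2}} .$$

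Then $\partial_i m=e_i$, $\langle\rho\rangle=1$, and $\rho$ vanishes on the boundary of the simplex. Since $\sum_i t_i(x_i-m)=0$,

$$R(t):=\sum_i t_iE(m,x_i)=\sum_i t_iP(x_i)\cdot(x_i-m)=\sum_{i<j}t_it_jE(x_i,x_j). \tag{8}$$

In particular $\langle R\rangle=\Sigma/12$.

Let $g_i=E_G(m,x_i)$, so that

$$\partial_ig_i=(G(m)-G(x_i))\cdot e_i+(m-x_i)\cdot G'(m)e_i .$$

Let $\bar x$ be the centroid of the three points. Because $\sum_i e_i=0$, summing over $i$ gives

$$\sum_i\partial_ig_i=\omega-\Gamma,\qquad\text{where}\quad \omega=\sum_i(\bar x-x_i)\cdot G'(m)e_i .$$

Multiplying by $\rho$ and integrating by parts, we obtain

$$\Gamma=\langle\rho\,\omega\rangle+\sum_i\langle g_i\,\partial_i\rho\rangle. \tag{9}$$

We have $|\partial_i\rho|\le60t_i$ and $|g_i|\le LE(m,x_i)$. By (8), the last sum in (9) is at most $60L\langle R\rangle=5L\Sigma$ in absolute value.

For the first term write $\|z\|^2=z\cdot P'(m)z$. Since $\sum_i\|\bar x-x_i\|^2=\frac13\sum_i\|e_i\|^2$, condition (4) and the Cauchy–Schwarz inequality give

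$$|\omega|\le \frac{L}{\sqrt3}\sum_i\|e_i\|^2 .$$

Let $\gamma(t)=\sum_i t_iW(x_i)-W(m)$. Then $\|e_i\|^2=-\partial_i^2\gamma$, and convexity together with (8) gives $0\le\gamma\le R$.

On a chord of the simplex along which $t_i$ is constant, $\rho$ is a concave parabola which vanishes at both ends, with $\partial_i^2\rho=-120t_i$. Two integrations by parts along the chord give

$$-\int\rho\,\partial_i^2\gamma=\big[\gamma\,\partial_i\rho\big]+120t_i\int\gamma\le120t_i\int\gamma .$$

The boundary term is nonpositive because $\gamma\ge0$. Integrating over the chords and summing over $i$, we get

$$\sum_i\langle\rho\|e_i\|^2\rangle\le120\langle R\rangle=10\Sigma .$$

Hence $|\Gamma|\le(10/\sqrt3+5)L\Sigma\le11L\Sigma$. ‖

## Solution methods

### a) Symmetric costs

The Lyapunov function below is the dual objective of the equivalent optimization problem. For the duality between mirror descent and averaging methods, see Bach [14].

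**Theorem 2.** Suppose that almost everywhere on $S$ the matrix $B$ is symmetric with eigenvalues in $[-r,0]$. If $\lambda r<1$, then (3) converges to $x^*$. More precisely, there is a finite $J_0$ such that

$$D(x^*,x^k)\le\theta^kJ_0,\qquad \theta=\max\{1-\lambda,\ \lambda r\}.$$

**Proof.** Translate so that $x^*=0$, replace $W$ by $D(\cdot,x^*)$, and subtract $P(x^*)$ from both $P$ and $Q$. This does not change the iteration. Increase $r$ if necessary so that $\lambda r=\theta$.

By hypothesis $Q=-\nabla V$ on $S$, where $V(0)=0$ and both $V$ and $Z=rW-V$ are convex. The functions $W$, $V$ and $Z$ vanish at $0$ together with their gradients, so they are nonnegative. For a function $f$ on $S$ put $f^\#(y)=\sup_{x\in S}\{y\cdot x-f(x)\}$, and define

$$J(y)=W^\#(y)+V^\#(-y).$$

This is finite because $S$ is bounded. For $x\in S$ we have $J(P(x))\ge W^\#(P(x))=D(x^*,x)$.

Let $x\in S$, $y=P(x)$ and $y^+=(1-\lambda)y-\lambda\nabla V(x)$. Put $\alpha=\theta-(1-\lambda)$. Since $1-\lambda\le\theta\le1$, we have $0\le\alpha\le\lambda$. Moreover

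$$y^+=\lambda\nabla Z(x)-\alpha y,\qquad W\ge\theta W=\lambda Z+\lambda V\ge\lambda Z+\alpha V .$$

It follows that

$$W^\#(y^+)\le\lambda Z^\#(\nabla Z(x))+\alpha V^\#(-y).$$

By convexity of $V^\#$,

$$V^\#(-y^+)\le\lambda V^\#(\nabla V(x))+(1-\lambda)V^\#(-y).$$

The suprema defining $Z^\#(\nabla Z(x))$ and $V^\#(\nabla V(x))$ are both attained at $x$, so their sum is $r(y\cdot x-W(x))=rW^\#(y)$. Adding the two inequalities gives

$$J(y^+)\le\theta J(y), \tag{10}$$

and the theorem follows with $J_0=J(P(x^0))$. ‖

Inequality (10) also holds when $\theta=1$ and when $S$ is unbounded. Assumption ii) served only to provide $x^*$ and to keep the iterates in $S$. We can therefore dispense with it in answering LaSalle's question.

**Corollary 1.** Let $u$ be continuously differentiable on $\mathcal D$, with a symmetric positive semidefinite Jacobian. Suppose that $p\mapsto u(H(p))$ has a fixed point, and that its Jacobian has spectral radius less than one at every $p$. Then successive approximations converge to this fixed point from every $p^0$.

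**Proof.** Apply (10) with $S=\mathcal D$ and $\lambda=r=1$. In the normalization above, $-P(x^1)=\nabla V(x^0)$, so $J(P(x^1))$ is finite. Hence $D(x^*,x^k)$ is bounded, and the iterates lie in a compact subset of $\mathcal D$.

Choose an open convex $S$ which contains them and $x^*$, and which has compact closure in $\mathcal D$. By continuity the spectral radius is at most some $r<1$ on $S$. Now apply (10) on this set. ‖

Corollary 1 is not a disguised contraction theorem. The Hessians of $V$ and $Z$ can be prescribed freely, as positive definite matrices, at two points. The Jacobians of the feedback map at those points can then be any two diagonalizable matrices with eigenvalues in $(-r,0)$. For $n\ge2$ their product can have arbitrarily large spectral radius, in which case the map is not a contraction in any norm.

Linearization suggests that (2) should converge whenever $\lambda(1+r)<2$. The true threshold is that of Theorem 2.

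**Theorem 3.** Let $0<\lambda\le1$ and $\lambda r>1$. There is a multinomial logit model with one O/D pair, and continuously differentiable costs with a symmetric positive semidefinite Jacobian, such that:

i) the gain is at most $r$ on all of $\mathcal D$;

ii) iteration (2) has a nonconstant periodic orbit, and fails to converge from an open set of initial costs.

**Proof.** Put $q=1-\lambda$. Choose $r'<r$ and an integer $M\ge2$ with $\lambda r'(1-q^{M-1})>1$. There are $M$ modes, indexed modulo $M$, each with its own link, and $H_i(p)=e^{-p_i}/\sum_je^{-p_j}$. Thus $\mathcal D$ is the open unit simplex and $z\cdot\Phi''z=\sum_i z_i^2/d_i$.

For a large number $A$ define

$$\varphi(t)=\max\{0,t-\tfrac12\}^3,\qquad \psi(f)=f(\log f-1+A),$$

$$f_i(d)=e^{-A}+d_i+A^{-2}\varphi\Big(\sum_{j\ne i-1}d_j\Big),\qquad V=r'\sum_i\psi(f_i),\qquad u=\nabla V .$$

The function $\psi$ is convex and nondecreasing for $f\ge e^{-A}$, and each $f_i$ is convex and nondecreasing. So $V$ is convex and twice continuously differentiable, and $u\ge0$. On the simplex $0\le\psi'(f_i)\le A+1$, and hence

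$$u_i=r'(A+\log f_i)+O(1/A). \tag{11}$$

If $\sum_i z_i=0$, then

$$z\cdot V''z=r'\sum_i\left[\frac{(z_i-A^{-2}\varphi'z_{i-1})^2}{f_i}+A^{-2}\psi'(f_i)\,\varphi''z_{i-1}^2\right].$$

On $[0,1]$ we have $\varphi'^2\le5\varphi$ and $\varphi''\le3$. By the Cauchy–Schwarz inequality, the fraction is at most $z_i^2/d_i+5A^{-2}z_{i-1}^2$. Since $d_i\le1$, the gain is at most $r'(1+O(1/A))$. This proves i) for large $A$.

Write $p_i=A(r'-a_i)$, and define vectors $a^{(k)}$ by

$$a^{(k)}_{k-j}=\frac{\lambda r'q^j}{1-q^M},\qquad j=0,\dots,M-1 .$$

They satisfy $a^{(k+1)}=qa^{(k)}+\lambda r'\mathbf e_{k+1}$, where $\mathbf e_i$ is the $i$th unit vector. Let $Y_k$ be the closed cube with centre $a^{(k)}$ and half-width $\eta$. By the choice of $M$ we can fix $\eta>0$ so small that, on $Y_k$,

$$a_k-a_i\ge\eta\quad(i\ne k),\qquad a_k-a_{k+1}\ge1 .$$

Let $a\in Y_k$ and let $A$ be large. Then $d_k\ge3/4$ and $d_{k+1}\le e^{-A}$. Consequently $e^{-A}\le f_{k+1}\le2e^{-A}$, whereas $A^{-2}/64\le f_i\le2$ for $i\ne k+1$. By (11), one step of (2) sends $a$ to

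$$qa+\lambda r'\mathbf e_{k+1}+O(A^{-1}\log A).$$

Since $q<1$, this point lies in $Y_{k+1}$ for large $A$. Thus from every point of $Y_0$ the modes take turns in carrying at least three quarters of the demand. Brouwer's theorem, applied to the $M$th iterate on $Y_0$, gives an orbit of period $M$. ‖

If $\lambda<1$, we may take $1/\lambda<r<2/\lambda-1$. All Jacobians of the averaged map then have spectral radius below one. So the Markus–Yamabe property holds for $\lambda=1$ and for no smaller weight.

Symmetric costs which are not monotone also have an exact threshold.

**Corollary 2.** If $B$ is symmetric and the gain is at most $r<1/2$, then (3) converges with $\lambda=1$. This fails for every $r>1/2$.

**Proof.** The iteration is (3) with weight $1/2$ for the map $2Q-P$. The matrix $B$ of this map has eigenvalues in $[-1-2r,0]$, so (10) holds with $\theta=r+1/2$.

For $r>1/2$, take the model of Theorem 3 with weight $1/2$ and gain at most $1+2r$, and put $Q=(P-u)/2$. The eigenvalues of its matrix $B$ lie in $[-r,1/2]$. ‖

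### b) Asymmetric costs

In this part $Q'$ need not be symmetric, so there is no equivalent optimization problem. Theorem 1 takes its place. We first treat successive approximations, using the diameter of an orbit as in Ćirić [15].

**Theorem 4.** If the gain is at most $r<1/36$ and $\lambda=1$, then $E(a,b)\le(36r)^k\delta$ for any two points $a,b$ among $x^*,x^k,x^{k+1},\dots$. In particular $x^k\to x^*$.

**Proof.** Let $\delta_k$ be the supremum of $E$ over these pairs, so that $\delta_0\le\delta$. If $a^+$ and $b^+$ are the successors of two such points $a$ and $b$, then

$$E(a^+,b^+)=(Q(a)-Q(b))\cdot(a^+-b)-(Q(a)-Q(b))\cdot(b^+-b).$$

By (7), each term is at most $18r\delta_k$ in absolute value. Hence $\delta_{k+1}\le36r\delta_k$. ‖

When the gain is large we use a small constant weight. Here the main task is to prove that the error $E(x^k,x^{k+1})$ in Lemma 1 is of second order in $\lambda$ on average, although $P'$ may change arbitrarily within one step.

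**Theorem 5.** Suppose that the gain is at most $r$ and the margin is $\mu$. If $\lambda\le10^{-5}\mu/(1+r)^2$, then the iterates of (3) satisfy

$$E(x^k,x^*)\le\frac{4\delta}{\lambda\mu}\Big(1-\frac{\lambda\mu}2\Big)^k .$$

**Proof.** Put $\varepsilon=18\lambda(1+r)$, $h=\lfloor1/(12\varepsilon)\rfloor$ and $E_k=E(x^k,x^*)$. The bound on $\lambda$ gives

$$\varepsilon h\le\frac1{12},\qquad \frac{6\varepsilon}h\le75\varepsilon^2\le\frac{\lambda\mu}4,\qquad \lambda\mu h\le\frac1{216}. \tag{12}$$

Theorem 1 applies to $F$ with $L=1+r$. Thus $\lambda|(F(a)-F(b))\cdot(c-b)|$ is at most $\varepsilon$ times the largest value of $E$ on pairs from $a,b,c$.

For $i<j$ put $l=j-i$ and

$$a_{ij}=\lambda F(x^i)\cdot(x^i-x^j),\qquad s_{ij}=\sum_{m=i}^{j-1}E(x^m,x^{m+1}).$$

Let $\delta_{ij}$ be the largest value of $E$ on pairs from $x^i,\dots,x^j$. Since $P(x^m)-P(x^{m+1})=\lambda F(x^m)$,

$$E(x^i,x^j)=\sum_{m=i}^{j-1}\lambda F(x^m)\cdot(x^i-x^j)\le l\,(a_{ij}+\varepsilon\delta_{ij}). \tag{13}$$

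For $i<m<j$ we also have

$$|a_{ij}-a_{im}-a_{mj}|=\lambda|(F(x^i)-F(x^m))\cdot(x^m-x^j)|\le\varepsilon\delta_{ij}. \tag{14}$$

We claim that, for $l\le h$,

$$\delta_{ij}\le2l\,s_{ij},\qquad |a_{ij}-s_{ij}|\le6\varepsilon l\,s_{ij}. \tag{15}$$

For $l=1$ the numbers $a_{ij}$, $s_{ij}$ and $\delta_{ij}$ coincide. For $l\ge2$, split the interval into two parts of length at most $2l/3$. Induction and (14) give

$$|a_{ij}-s_{ij}|\le4\varepsilon l\,s_{ij}+\varepsilon\delta_{ij}. \tag{16}$$

If $\delta_{ij}$ is attained by a pair other than $x^i,x^j$, the first part of (15) follows by induction. Otherwise (13), (16) and (12) give $\delta_{ij}\le\frac43l\,s_{ij}+\frac16\delta_{ij}$, which implies it again. The second part then follows from (16). This proves the claim.

Now take $j=i+h$. By (15), $a_{ij}\ge s_{ij}/2$. Since $F(x^*)=0$, the three-point inequality at $x^*,x^i,x^j$ gives

$$a_{ij}\le\varepsilon(E_i+E_j+\delta_{ij})\le\varepsilon(E_i+E_j)+s_{ij}/6 .$$

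Therefore $s_{i,i+h}\le3\varepsilon(E_i+E_{i+h})$.

Let $h\le k\le N$, and sum this inequality over $i=k-h,\dots,N$. Each term $E(x^m,x^{m+1})$ with $k\le m\le N$ occurs $h$ times on the left. By (12),

$$\sum_{m=k}^NE(x^m,x^{m+1})\le\frac{\lambda\mu}4\sum_{m=k-h}^{N+h}E_m .$$

Sum Lemma 1, with $x=z=x^m$, over $m=k,\dots,N$, and use $D(x^*,x^k)\le E_k$. This gives

$$\lambda\mu\sum_{m=k}^NE_m\le E_k+\frac{\lambda\mu}4\sum_{m=k-h}^{N+h}E_m. \tag{17}$$

Put $R_k=\sum_{m\ge k}E_m$. Taking $k=h$ in (17) and using $E_m\le\delta$, we find

$$R_0\le\frac{4\delta}{3\lambda\mu}+\frac53h\delta\le\frac{2\delta}{\lambda\mu}.$$

We may now let $N\to\infty$ in (17). Since $E_k=R_k-R_{k+1}$, the result is

$$R_{k+1}\le(1-\lambda\mu)R_k+\frac{\lambda\mu}4R_{k-h}\qquad(k\ge h).$$

Let $\theta=1-\lambda\mu/2$. By (12), $\theta^h\ge1/2$. Hence $R_k\le2R_0\theta^k$ holds for $k\le h$, and the recursion extends it to all $k$. Finally, $E_k\le R_k$. ‖

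For $r\ge2$ this restriction on $\lambda$ is sharp up to the constant. Take $\mathcal D=(-1,1)^2$, $P_i(x)=\operatorname{artanh}x_i$, and

$$Q(x)=(1-\mu)x+b(-x_2,x_1),\qquad b^2=r^2-(1-\mu)^2 .$$

The gain is at most $r$ and the margin is $\mu$. The linearization of (3) at $0$ has eigenvalues $1-\lambda\mu\pm i\lambda b$, so the equilibrium is unstable when $\lambda>6\mu/(1+r)^2$.

The dependence on $r$ becomes linear, up to logarithms, if the old costs are held fixed for several steps, as in the conceptual prox-method of Nemirovski [16]. A *round* of length $m$ starts at $z^0$ and computes

$$P(z^{j+1})=(1-\lambda)P(z^0)+\lambda Q(z^j),\qquad j=0,\dots,m-1 .$$

The next round starts at $z^m$. In the setting of (2), each step takes one assignment and one evaluation of $H$.

**Theorem 6.** Suppose that the gain is at most $r$ and the margin is $\mu$. Let $0<\eta<1$ and $\lambda=1/(72(1+r))$. Starting at $x^0$, perform $\lceil(\lambda\mu)^{-1}\log(2/\eta)\rceil$ rounds of length $m=\lceil\log_2(8/(\lambda\mu\eta))\rceil$. Then the final point $x$ satisfies $D(x^*,x)\le\eta\delta$.

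**Proof.** A round applies successive approximations to the map $(1-\lambda)P(z^0)+\lambda Q$. This map satisfies assumption ii) with the same $Y$, and its gain is at most $1/72$. By Theorem 4, $E(z^j,z^{j+1})\le2^{-j}\delta$.

With $D_j=D(x^*,z^j)$, Lemma 1 gives

$$D_{j+1}\le(1-\lambda)D_0+\lambda(1-\mu)D_j+2^{-j}\delta .$$

Since $\lambda\le1/4$, induction yields $D_j\le(1-\lambda\mu)D_0+2^{2-j}\delta$. After $K$ rounds the error is thus at most

$$(1-\lambda\mu)^K\delta+\frac{2^{2-m}\delta}{\lambda\mu}.$$

For the stated $K$ and $m$, each term is at most $\eta\delta/2$. ‖

For $r\ge1-\mu$, first-order methods with preassigned coefficients need of the order of $((1+r)/\mu)\log(1/\eta)$ evaluations when $(1+r)/\mu$ is large, even if $P$ is the identity and $Q$ is linear [17]. Theorem 6 exceeds this by one logarithmic factor.

## Applications to travel demand models

Let $j$ index the travel alternatives, such as modes and destinations, and let

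$$\Phi(d)=\beta^{-1}\sum_jd_j(\log d_j-1-a_j),$$

where the $a_j$ are constants. Let $\mathcal D$ be the bounded set of positive vectors with prescribed totals by O/D pair, by origin, or by both origin and destination. This covers logit mode split, entropy distribution and their combination.

Suppose that the assignment is user optimal, and that each link cost $c_\ell(f_\ell)$ is a positive, strictly increasing, continuously differentiable function of the total flow on that link. Let $\tau$ bound

$$\sum_{\ell\in\text{route}}f_\ell\,c_\ell'(f_\ell)$$

over all routes used in assignments of demands in $S$. This sum is the delay which one more trip imposes on all other travellers.

**Theorem 7.** In this model $B$ is symmetric with eigenvalues in $[-\beta\tau,0]$ almost everywhere on $S$. Hence, on any network, (2) converges if $\lambda\beta\tau<1$.

**Proof.** Let $V(d)$ be the minimum of $\sum_\ell\int_0^{f_\ell}c_\ell$ over flows serving $d$. It is convex with gradient $u$ [18].

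Fix $d\in S$, and let $\pi_{\ell j}$ be the proportion of $d_j$ which uses link $\ell$ in an equilibrium assignment. Routing every demand in these proportions gives a twice differentiable function $\bar V\ge V$, with equality at $d$. By the Cauchy–Schwarz inequality,

$$z\cdot\bar V''(d)z=\sum_\ell c'_\ell\Big(\sum_j\pi_{\ell j}z_j\Big)^2\le\sum_\ell f_\ell c'_\ell\sum_j\pi_{\ell j}\frac{z_j^2}{d_j}\le\beta\tau\,z\cdot\Phi''(d)z .$$

So along every line in $S$, the continuous function $\beta\tau\Phi-V$ has a nonnegative lower second symmetric derivative. It is therefore convex.

Since $V$ is also convex, $u$ is locally Lipschitz and $0\preceq u'\preceq\beta\tau\Phi''$ almost everywhere on $S$. The same argument with a larger $\tau$ shows that $u$ is locally Lipschitz on all of $\mathcal D$. As $u$ is bounded, Theorem 2 applies. ‖

For the usual fourth-power link costs, $\tau$ can be taken as four times the largest congestion delay of a trip.

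## The logit mode split/assignment model

We turn to the asymmetric car/transit model of [13], which is the example analysed in [1]. For O/D pair $j$, let $T_j$ be the total demand and $d_j$ the car demand. Link times $t_\ell=c_\ell(f_\ell)$ depend only on the car flows, with $c_\ell$ as above. Transit passengers take shortest routes with respect to these times plus fixed penalties.

Let $u_j$ be the car cost, and let $v_j$ be $\beta_2/\beta_1$ times the transit cost, where $\beta_1,\beta_2>0$ are the cost coefficients of the two modes. The equilibrium condition is

$$d_j=\frac{T_j}{1+\exp\big(a_j+\beta_1(u_j(d)-v_j(d))\big)} .$$

On $\mathcal D=\prod_j(0,T_j)$ this is the equation $P(d)=Q(d)$ with

$$P_j(d)=u_j(d)+\frac1{\beta_1}\Big(a_j+\log\frac{d_j}{T_j-d_j}\Big),\qquad Q=v .$$

The map $P$ is the gradient of a strictly convex function. It is onto because $u$ is bounded, and inverting it is an elastic demand assignment. Iteration (3) with $\lambda=1$ is Florian's algorithm. For $\lambda<1$ it averages the frozen transit costs.

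For each $d$ choose shortest transit routes $\mathcal R_j$, and let $g_\ell=\sum_{j:\,\ell\in\mathcal R_j}(T_j-d_j)$ be the passenger flow on link $\ell$. Let $\sigma$ bound $\sum_{\ell\in\mathcal R_j}g_\ell\,c'_\ell(f_\ell)$ for all $j$ and all $d\in S$. This sum is the delay imposed on transit passengers by one more car following route $\mathcal R_j$.

**Theorem 8.** Let $b=(\beta_2^2\sigma/\beta_1)^{1/2}<2$. Then the model has gain at most $b$ and margin $1-b/2$. Hence Florian's algorithm converges linearly when the transit costs are averaged as in Theorem 5, and Theorem 6 applies as well.

**Proof.** The map $u$ is locally Lipschitz by the proof of Theorem 7. For two demands $d$ and $\tilde d$, user optimality gives $t(d)\cdot f(\tilde d)\ge u(d)\cdot\tilde d$, with equality if $\tilde d=d$. Writing $\Delta$ for differences between the two states, we get $\Delta t\cdot\Delta f\le\Delta u\cdot\Delta d$.

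Also $\Delta t_\ell=\bar c'_\ell\,\Delta f_\ell$, where $\bar c_\ell'$ is the slope at an intermediate flow. So for every vector $\xi$,

$$(\xi\cdot\Delta t)^2\le(\Delta u\cdot\Delta d)\sum_\ell\bar c'_\ell\,\xi_\ell^2 .$$

Thus $t$ and $v$ are locally Lipschitz. The link flows are continuous in $d$, so at almost every $d$

$$(\xi\cdot t'z)^2\le(z\cdot u'z)\sum_\ell c'_\ell\,\xi_\ell^2. \tag{18}$$

Given $w$, take $\xi_\ell=\sum_{j:\,\ell\in\mathcal R_j}w_j$. The transit cost never exceeds the cost of $\mathcal R_j$, and equals it at $d$. Hence $w\cdot v'z=(\beta_2/\beta_1)\,\xi\cdot t'z$ where the derivatives exist. By the Cauchy–Schwarz inequality,

$$\sum_\ell c'_\ell\,\xi_\ell^2\le\sigma\sum_j\frac{w_j^2}{T_j-d_j}\le\beta_1\sigma\,w\cdot(P'-u')w .$$

Together with (18) this gives

$$|w\cdot v'z|\le b\,(z\cdot u'z)^{1/2}\big(w\cdot(P'-u')w\big)^{1/2}.$$

Since $u'$ and $P'-u'$ are positive semidefinite, (4) holds with $r=b$. For $w=z$ the right side is at most $\frac b2\,z\cdot P'z$, which is (5). Finally, $v$ is bounded, so assumption ii) holds. ‖

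## Discussion

For demand models with a strictly convex potential, the contraction hypothesis of [1] can be replaced by conditions on single states of the network. For successive approximations the critical gain is exactly $1$ for symmetric monotone costs, and exactly $1/2$ for symmetric costs in general. For arbitrary costs it lies between $1/36$ and $1/2$; we have not determined its value. If the model has a margin, averaging overcomes any finite gain.

The constants in Theorems 4 to 6 have not been optimized, and they are not proposed as practical weights. The results concern the averaging of costs rather than demands, and they assume exact assignments. The cycling example uses nonseparable link costs, so separable costs may admit weights larger than those of Theorem 7.

## References

1. Fisk, C., and Nguyen, S. (1980, revised 1981). A unified approach for the solution of network equilibrium problems. Publication #169, Centre de recherche sur les transports, Université de Montréal.

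2. Dafermos, S. (1983). An iterative scheme for variational inequalities. Mathematical Programming 26, 40-47.

3. Pang, J.S., and Chan, D. (1982). Iterative methods for variational and complementarity problems. Mathematical Programming 24, 284-313.

4. Florian, M., and Spiess, H. (1983). On binary mode choice/assignment models. Transportation Science 17, 32-47.

5. Cantarella, G.E. (1997). A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. Transportation Science 31, 107-128.

6. Bar-Gera, H., and Boyce, D. (2006). Solving a non-convex combined travel forecasting model by the method of successive averages with constant step sizes. Transportation Research B 40, 351-367.

7. Bagchi, D., and Boyles, S.D. (2026). Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.

8. LaSalle, J.P. The Stability of Dynamical Systems. SIAM, Philadelphia (1976).

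9. Cima, A., Gasull, A., and Mañosas, F. (1999). The discrete Markus–Yamabe problem. Nonlinear Analysis 35, 343-354.

10. Bauschke, H.H., Bolte, J., and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Mathematics of Operations Research 42, 330-348.

11. Lu, H., Freund, R.M., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. SIAM Journal on Optimization 28, 333-354.

12. Cohen, M.B., Sidford, A., and Tian, K. (2021). Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. Proceedings of ITCS 2021.

13. Florian, M. (1977). A traffic equilibrium model of travel by car and public transit modes. Transportation Science 11, 166-179.

14. Bach, F. (2015). Duality between subgradient and conditional gradient methods. SIAM Journal on Optimization 25, 115-129.

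15. Ćirić, L.B. (1974). A generalization of Banach's contraction principle. Proceedings of the American Mathematical Society 45, 267-273.

16. Nemirovski, A. (2004). Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization 15, 229-251.

17. Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. (2020). Accelerating smooth games by manipulating spectral shapes. Proceedings of AISTATS 2020; arXiv:2001.00602.

18. Beckmann, M.J., McGuire, C.B., and Winsten, C.B. Studies in the Economics of Transportation. Yale University Press (1956).
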